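# Optimal Conic Tail Bounds for Peak Value-at-Risk Estimation at Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much can be gained by redesigning the tail bounds in the peak Value-at-Risk (VaR) programs of Miller, Tacchi, Sznaier and Jasour. We consider all semidefinite formulations that map the first $n$ moments of a bounded scalar output to a valid upper bound on its VaR. They are tested on infinitely supported laws of unknown location whose width $\sigma$ tends to zero and whose shape converges in moments.

At almost every location, a fixed formulation with blocks of size at most $k$ is asymptotically no better than the Expected Shortfall (ES) relaxation with $2k-2$ moments, however many moments and blocks it uses. In this sense the Cantelli bound is optimal among second-order cone formulations. So is the Vysochanskij–Petunin bound, when validity is required only for unimodal laws and the risk level is at most $1/6$.

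For a moment-determinate shape and $n$ above a constant, reaching any fixed level strictly between the ES and the $(2k-2)$-moment bound at all locations takes $N$ blocks, where $1+N=\Theta(\log(2+1/(n\sigma)))$. The lower bounds transfer to polynomial stochastic differential equations with small noise and positive linearized output variance.

## 1 Introduction

A moment relaxation of a stochastic process has no direct access to quantiles. To bound the Value-at-Risk (VaR) of a state function $p(x)$, it needs a further set of constraints that converts moments of $p$ into a quantile bound. We call these constraints a *tail bound*.

The chance-peak programs of [1] maximize a tail bound over the stopping measures of a process. The Cantelli and Vysochanskij–Petunin (VP) bounds read two moments and give a Second-Order Cone Program (SOCP). The Expected Shortfall (ES) bound of order $\Delta$ reads $2\Delta$ moments and uses Linear Matrix Inequality (LMI) blocks of size $\Delta+1$. The cheaper bounds are conservative. At risk level $1\%$, a Gaussian has its VaR $2.33$ standard deviations above the mean, while VP and Cantelli report $6.59$ and $9.95$. We ask whether a better SOCP, with more moments and more cones, could close this gap.

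The classical bounds are sharp when only two moments are known [2, 3, 4]. Further moments give better bounds through semidefinite programming [5], and bounded kurtosis is treated in [6]. These works restrict the available information. We allow any number of moments and restrict the size of the blocks.

Block-size obstructions begin with Fawzi's theorem that the $3\times3$ semidefinite cone has no second-order cone representation [7]. Averkov [8] showed that the univariate moment cone of degree $2k$ needs blocks of size $k+1$, and Scheiderer [9] proved a matching upper bound for convex hulls of curves. Saunderson [10] extended the obstruction to other cones. These lower bounds use the zero patterns of supporting hyperplanes. They do not exclude a fixed improvement over Cantelli, for which translates of strictly positive polynomials suffice. The approximation lower bounds of [11] concern semidefinite cones of growing dimension.

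Our results apply to tail bounds that read only moments of $p$ and are valid for all laws, or all unimodal laws, on an interval. Under the small-noise assumptions of Section 3.2, they are:

- A proof that blocks of size $k$ can exploit only $2k-2$ moments, at almost every location as $\sigma\to0$. Each of the three tail bounds of [1] is optimal for its block size in this sense, with $\epsilon\le1/6$ for VP.
- A nonasymptotic version for tail bounds that commute with translation and scaling, at every law with infinite support.
- Matching bounds of order $\log(2+1/(n\sigma))$ on the number of blocks needed to pass this barrier uniformly in the location, for moment-determinate shapes, levels above the ES, and $n$ above a constant.
- Corresponding lower bounds for chance-peak programs of polynomial diffusions with positive linearized output variance. The SOCPs of [1] attain them for Brownian motion.

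The proofs borrow the following ideas:

- Expanding a semidefinite lift near a generic point is due to Scheiderer [12]. Testing a lift against signed densities is due to Lee, Raghavendra and Steurer [13].
- Fawzi and Safey El Din [14] bounded the size of lifts through the algebraic degree of optimality conditions.
- Our upper bound uses the folding method of Ben-Tal and Nemirovski [15], in the form that Hrubeš [16] applied to $(i-j)^2$.

Section 2 fixes notation and recalls the risk measures. Section 3 states the problem. Section 4 proves the lower bound, and Section 5 constructs matching tail bounds. Section 6 treats chance-peak programs, Section 7 gives examples, and Section 8 concludes. Appendix A collects estimates for algebraic functions, which Appendix B uses to prove the underlying theorem on curves in lifted cones.

## 2 Preliminaries

### 2.1 Notation

We write $I=[-1,1]$, $J=[-1/2,1/2]$ and $\langle f,\psi\rangle=\int f\,d\psi$. A *law* is a Borel probability measure on $\mathbb R$. Its moment vector of degree $n\ge1$ is $\mathbf m(\psi)=(\langle s^j,\psi\rangle)_{j=0}^n$.

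The Hankel matrix of a sequence $\mathbf n$ is $H_\Delta(\mathbf n)=(\mathbf n_{i+j})_{i,j=0}^{\Delta}$. For a signed measure $\xi$, the matrix $H_\Delta(\xi)$ is formed from its moments, and $\|\xi\|$ is its total variation. The Lebesgue measure of $E$ is $|E|$. Unimodal laws may have an atom at the mode, so they include Dirac measures. Constants $C$ may change from line to line.

### 2.2 Value-at-Risk and Its Upper Bounds

Fix $\epsilon\in(0,1)$. We use the definitions
$$
\mathrm{VaR}(\psi)=\sup\{u:\psi([u,\infty))\ge\epsilon\},
$$
$$
\mathrm{ES}(\psi)=\min_u\ \{u+\epsilon^{-1}\langle(s-u)_+,\psi\rangle\}=\max\{\langle s,\nu\rangle:\nu\text{ a law},\ \epsilon\nu\le\psi\}.\tag{1}
$$
The ES is subadditive in random variables [17]. By (1), it is concave in the law and continuous in the Wasserstein-1 distance.

The Cantelli and VP bounds are
$$
\mathrm{VC}=\text{mean}+r_C\cdot\text{sd},\qquad \mathrm{VP}=\text{mean}+r_{VP}\cdot\text{sd},
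$$
where sd is the standard deviation, $r_C=\sqrt{1/\epsilon-1}$ and $r_{VP}=\sqrt{4/(9\epsilon)-1}$. Every law with finite variance has $\mathrm{VaR}\le\mathrm{ES}\le\mathrm{VC}$ [2, 3]. Unimodal laws also have $\mathrm{VaR}\le \mathrm{VP}$ when $\epsilon\le1/6$ [4]. Direct computation gives equality for, respectively,
$$
(1-\epsilon)\delta_0+\epsilon\delta_1\qquad\text{and}\qquad(1-3\epsilon)\delta_0+3\epsilon\,\mathrm{Unif}[0,1].\tag{2}
$$

### 2.3 Worst-Case Expected Shortfall

For even $q\ge2$, define
$$
\Gamma_q(\zeta)=\sup\{\mathrm{ES}(\zeta'):\zeta'\text{ is a compactly supported law with the moments of }\zeta\text{ up to degree }q\}.
$$
The first law in (2) shows that $\Gamma_2=\mathrm{VC}$. We need the following form of moment duality.

**Lemma 2.1.** *Let $\zeta$ have infinite support and finite moments. There exist $u\in\mathbb R$ and a polynomial $w$ of degree at most $q$ such that $\langle w,\zeta\rangle=\Gamma_q(\zeta)$ and*
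$$
F_1(z):=w(z)-u\ge0,\qquad F_2(z):=w(z)-u-(z-u)/\epsilon\ge0\qquad\forall z\in\mathbb R.\tag{3}
$$

*Proof.* The function $\Gamma_q$ is finite and concave on the convex set of degree-$q$ moment vectors of compactly supported laws. The moment vector of $\zeta$ is interior to this set within $\{\mathbf m_0=1\}$. Otherwise, separation would give a nonzero nonnegative polynomial with nonpositive integral against $\zeta$.

A supergradient at that point is a polynomial $w$ with $\langle w,\zeta\rangle=\Gamma_q(\zeta)$ and $\langle w,\zeta'\rangle\ge\mathrm{ES}(\zeta')$ for all compactly supported $\zeta'$. Two-point laws give $\epsilon w(z)+(1-\epsilon)w(z')\ge z$ for all $z,z'$. Hence $u=\inf w$ is finite and satisfies (3). ∎

If two linear functionals on polynomials satisfy $L1=1$ and $\hat L1=1-\epsilon$, then
$$
(\epsilon L+\hat L)w-Lz=\hat LF_1+\epsilon LF_2.\tag{4}
$$

## 3 Problem Statement

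### 3.1 Conic Tail Bounds

We scale $p$ so that its values lie in $I$. A *cone with $N$ blocks of size at most $k$* is a set
$$
K=\pi\{\omega\in V:\ M_1(\omega)\succeq0,\dots,M_N(\omega)\succeq0\}.\tag{5}
$$
Here $V$ is a finite-dimensional real vector space, $\pi$ is linear, and each $M_i$ is a linear map into the symmetric matrices of some size at most $k$. Coefficients, auxiliary variables and linear equations are unrestricted. The case $k=2$ covers all second-order cone formulations [7].

**Definition 3.1.** A *tail bound of degree $n$* is a function
$$
\Phi(\psi)=\sup\{y:(\mathbf m(\psi),y)\in K\},
$$
with $K\subseteq\mathbb R^{n+2}$ as in (5). It is *valid* if $\Phi\ge\mathrm{VaR}$ for all laws on $I$. It is *U-valid* if this holds for all unimodal laws on $I$.

Constant terms in a formulation are carried by $\mathbf m_0=1$. The Cantelli and VP bounds maximize $\mathbf m_1+rc$ under the two blocks
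$$
\begin{bmatrix}\mathbf m_0&\mathbf m_1\\ \mathbf m_1&b\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\mathbf m_0&c\\c&\mathbf m_2-b\end{bmatrix}\succeq0.
$$
The ES bound of order $\Delta$ is
$$
\Phi_\Delta(\psi)=\sup\{\mathbf n_1:\ \epsilon\mathbf n+\hat{\mathbf n}=\mathbf m(\psi),\ \mathbf n_0=1,\ H_\Delta(\mathbf n)\succeq0,\ H_\Delta(\hat{\mathbf n})\succeq0\}.\tag{6}
$$
It has degree $2\Delta$ and is valid by (1). The version in [1] adds smaller localizing blocks, which preserve validity and cannot increase the value.

### 3.2 Assumptions

Tail bounds will be tested on laws $\psi_{a,\sigma}$ with location $a\in J$, small width $\sigma>0$, and limiting shape $\zeta$. Let $\zeta_{a,\sigma}$ be the image of $\psi_{a,\sigma}$ under $s\mapsto(s-a)/\sigma$.

- **A1** The law $\zeta$ has infinite support and finite moments of all orders.
- **A2** Each $\psi_{a,\sigma}$ is a law on $I$ with infinite support.
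- **A3** Each moment of $\zeta_{a,\sigma}$ tends to that of $\zeta$ as $\sigma\to0$, uniformly in $a\in J$.

Constants may depend on this family and on $\epsilon$, $k$ and the level $\gamma$ below. They never depend on $n$, $N$ or the coefficients of a tail bound.

### 3.3 Block-Count Problem

**Problem 3.2.** *Given $k\ge2$ and $\gamma\in\mathbb R$, find the least number $N_k(\gamma,n,\sigma)$ of blocks of size at most $k$ in a valid tail bound of degree $n$ such that*
$$
\Phi(\psi_{a,\sigma})\le a+\gamma\sigma\qquad\forall a\in J.\tag{7}
$$

The tail bound may be designed for the shape $\zeta$ and the width $\sigma$. It may not depend on $a$, which is the leading term of the quantity being estimated.

## 4 Lower Bound

This section shows that, at most locations, small blocks cannot exploit moments above degree $2k-2$.

### 4.1 Curves in Lifted Cones

A closed convex cone that contains a curve contains its integrals against nonnegative measures. A cone with few small blocks must also contain its integrals against certain signed measures.

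**Theorem 4.1.** *Let $k\ge2$, $R\ge1$, $\lambda>0$ and $B=(2k)^{12k^3}$. There is a constant $C=C(k,R,\lambda)$ with the following property. Let $K$ have $N$ blocks of size at most $k$. Let $\varphi$ be a polynomial curve of degree at most $n$ with $\varphi(I)\subseteq\operatorname{cl}K$. For each $0<\sigma_1\le1/(2R)$ there is a set $E$ with $|E|\le CB^Nn\sigma_1$ such that*
$$
\int\varphi(a+\sigma z)\,d\xi(z)\in\operatorname{cl}K
$$
*for all $a\in J\setminus E$, all $0<\sigma\le\sigma_1$, and all signed measures $\xi$ on $[-R,R]$ with $\|\xi\|\le2$ and $H_{k-1}(\xi)\succeq\lambda\,\mathrm{Id}$.*

The proof is in Appendix B. The Hankel condition involves no moment above degree $2k-2$. For $k=2$, the fourth moment of $\xi$ may be negative.

### 4.2 The Cone of a Tail Bound

Given a tail bound, put $K^\downarrow=K+\{(0,-t):t\ge0\}$. This cone has $N+1$ blocks and defines the same $\Phi$. Let $\overline K=\operatorname{cl}K^\downarrow$. Then $(\mathbf m(\psi),y)\in\overline K$ for every real $y\le\Phi(\psi)$.

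**Lemma 4.2.** *Let $\Phi$ be U-valid, and let $\psi$ be a law on $I$.*

1. *The curve $\varphi(s)=(1,s,\dots,s^n,s)$ maps $I$ into $\overline K$.*
2. *If $\psi$ has infinite support and $(\mathbf m(\psi),y)\in\overline K$, then $\Phi(\psi)\ge y$.*
3. *If $\Phi$ is valid, then $(\mathbf m(\psi),\mathrm{ES}(\psi))\in\overline K$.*

*Proof.* Part 1 holds because $\Phi(\delta_s)\ge s$.

For part 2, every nonzero polynomial that is nonnegative on $I$ has positive integral against $\psi$. Thus $\mathbf m(\psi)$ is interior to the convex cone generated by $\{\mathbf m(\delta_s):s\in I\}$. Take $(\mathbf m^j,y^j)\in K^\downarrow$ converging to $(\mathbf m(\psi),y)$, and fix $\eta\in(0,1)$. For large $j$,
$$
\mathbf m(\psi)-(1-\eta)\mathbf m^j=\sum_ic_i\,\mathbf m(\delta_{s_i}),\qquad c_i\ge0,\quad\sum_ic_i\le2\eta.
$$
Since $(\mathbf m(\delta_s),-2)\in K^\downarrow$, we get $\Phi(\psi)\ge(1-\eta)y^j-4\eta$. Let $j\to\infty$ and then $\eta\to0$.

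For part 3, write $\psi=\epsilon\nu+(1-\epsilon)\nu'$ with $\nu$ optimal in (1). The law $\epsilon\delta_s+(1-\epsilon)\delta_{s'}$ has VaR at least $s$, so its moment vector paired with $s$ lies in $\overline K$. Integrate against $\nu\otimes\nu'$. ∎

### 4.3 The Moment Barrier

**Theorem 4.3.** *Assume A1–A3, and consider either of two cases:*

1. *$k\ge2$, $\gamma<\Gamma_{2k-2}(\zeta)$, and tail bounds are valid.*
2. *$k=2$, $\epsilon\le1/6$, $\gamma<\mathrm{VP}(\zeta)$, and tail bounds are U-valid.*

*There exist $C,\sigma_0>0$ such that, for every such tail bound of degree $n$ with $N$ blocks of size at most $k$ and every $0<\sigma_1\le\sigma_0$,*
$$
\Phi(\psi_{a,\sigma})>a+\gamma\sigma\qquad\forall\sigma\in(0,\sigma_1]
$$
*holds for all $a\in J$ outside a set of measure at most $CB^Nn\sigma_1$.*

*Proof.* **Choice of a competitor.** Choose a compactly supported law $\zeta'$ with the moments of $\zeta$ up to degree $2k-2$, and a number $y'>\gamma$, as follows. In case 1, use the definition of $\Gamma_{2k-2}$ and let $y'=\mathrm{ES}(\zeta')$. In case 2, take an increasing affine image of the second law in (2), and let $y'=\mathrm{VaR}(\zeta')=\mathrm{VP}(\zeta)$.

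Let $\bar z$ be the common mean of $\zeta$ and $\zeta'$. Fix $\beta\in(0,1)$ with $(1-\beta)y'+\beta\bar z>\gamma$. By A1, there is $\lambda>0$ with $\beta H_{k-1}(\zeta)\succeq2\lambda\,\mathrm{Id}$.

**The signed remainder.** For $R\ge1$ with $\operatorname{supp}\zeta'\subseteq[-R,R]$, put
$$
\xi=\zeta_{a,\sigma}|_{[-R,R]}-(1-\beta)\zeta'.
$$
Then $\|\xi\|\le2$, and for $j\le2k-2$,
$$
|\langle z^j,\xi\rangle-\beta\langle z^j,\zeta\rangle|\le|\langle z^j,\zeta_{a,\sigma}-\zeta\rangle|+R^{-2}\langle z^{2k},\zeta_{a,\sigma}\rangle.
$$
By A3, we can fix $R$ and then $\sigma_0\le1/(2R)$ so that $H_{k-1}(\xi)\succeq\lambda\,\mathrm{Id}$ for all $a\in J$ and $\sigma\le\sigma_0$.

**Recombination.** Apply Theorem 4.1 to $K^\downarrow$ and the curve of Lemma 4.2. Take $a$ outside the exceptional set and $\sigma\le\sigma_1$. Let $\psi'$ be the image of $\zeta'$ under $z\mapsto a+\sigma z$. The following three points lie in $\overline K$:
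$$
(1-\beta)\big(\mathbf m(\psi'),\,a+\sigma y'\big),\qquad\int\varphi(a+\sigma z)\,d\xi,\qquad\int_{|z|>R}\varphi(a+\sigma z)\,d\zeta_{a,\sigma}.
$$
The first does so by Lemma 4.2(3) in case 1 and by U-validity in case 2. The second does so by Theorem 4.1, and the third by convexity. Their sum is
$$
\Big(\mathbf m(\psi_{a,\sigma}),\ a+\sigma\big[(1-\beta)y'+\langle z,\zeta_{a,\sigma}\rangle-(1-\beta)\bar z\big]\Big).
$$
The bracket tends uniformly to $(1-\beta)y'+\beta\bar z>\gamma$. After decreasing $\sigma_0$, Lemma 4.2(2) gives the claim. ∎

**Corollary 4.4.** *Under A1–A3, every fixed valid tail bound with blocks of size at most $k$, where $k\ge2$, satisfies*
$$
\liminf_{\sigma\to0}\frac{\Phi(\psi_{a,\sigma})-a}{\sigma}\ge\Gamma_{2k-2}(\zeta)\qquad\text{for almost every }a\in J.
$$
*For U-valid bounds with $k=2$ and $\epsilon\le1/6$, the same holds with $\mathrm{VP}(\zeta)$ on the right.*

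*Proof.* Let $\sigma_1\to0$ in Theorem 4.3, and take a countable union over rational $\gamma$. ∎

Call $\Phi$ *equivariant* if mapping a law $\psi$ on $I$ through $s\mapsto a+\sigma s$ changes its value to $a+\sigma\Phi(\psi)$, for all $a\in J$ and $0<\sigma\le1/2$. The bounds VC, VP and $\Phi_\Delta$ are equivariant. In this class no limit is needed.

**Corollary 4.5.** *Let $\Phi$ be equivariant with blocks of size at most $k$, where $k\ge2$. Let $\psi$ be a law on $I$ with infinite support.*

1. *If $\Phi$ is valid, then $\Phi(\psi)\ge\Gamma_{2k-2}(\psi)$. In particular, $\Phi(\psi)\ge\mathrm{VC}(\psi)$ when $k=2$.*
2. *If $\Phi$ is U-valid, $k=2$ and $\epsilon\le1/6$, then $\Phi(\psi)\ge\mathrm{VP}(\psi)$.*

*Proof.* Apply Corollary 4.4 to the family with $\zeta_{a,\sigma}=\zeta=\psi$. The quotient there equals $\Phi(\psi)$. ∎

## 5 Matching Tail Bounds

This section shows that the barrier is attained, and that Theorem 4.3 gives the right order for the cost of passing it.

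### 5.1 Attaining the Barrier

**Theorem 5.1.** *Under A1–A3, $\Phi_\Delta(\psi_{a,\sigma})\le a+\sigma\,\Gamma_{2\Delta}(\zeta)+o(\sigma)$ uniformly in $a\in J$. Moreover, $\Phi_\Delta(\psi)=\Gamma_{2\Delta}(\psi)$ for every law on $I$ with infinite support.*

*Proof.* Take $w$ from Lemma 2.1 with $q=2\Delta$. The nonnegative univariate polynomials $F_l((s-a)/\sigma)$ are sums of squares. The Riesz functionals $L,\hat L$ of any feasible $\mathbf n,\hat{\mathbf n}$ in (6) are therefore nonnegative on them. Identity (4) gives $\mathbf n_1\le a+\sigma\langle w,\zeta_{a,\sigma}\rangle$, and A3 yields the first claim.

The same argument with $\zeta=\psi$, $a=0$ and $\sigma=1$ gives $\Phi_\Delta(\psi)\le\Gamma_{2\Delta}(\psi)$. Conversely, by (1), each competitor $\zeta'$ in the definition of $\Gamma_{2\Delta}(\psi)$ gives a feasible point of (6) with value $\mathrm{ES}(\zeta')$. ∎

Thus $\Phi_{k-1}$ attains the lower bounds of Corollaries 4.4 and 4.5 for valid tail bounds. VC also attains them when $k=2$, and VP attains the U-valid versions.

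### 5.2 Passing the Barrier

**Lemma 5.2.** *Let $F$ be a polynomial that is strictly positive on $\mathbb R$. There is a constant $C_F$ such that, for every $h>0$,*
$$
F(v-b)=\sum_i\alpha_i(v)\beta_i(b)\qquad\forall v,b\in[-h,h],
$$
*with at most $C_F\log(2+h)$ terms and bounded nonnegative Borel functions $\alpha_i,\beta_i$.*

*Proof.* For $e=\pm1$ put $G_e(v)=F(ev)$. Since $F$ has even degree and positive leading coefficient, there is $c\ge1$ such that all derivatives of both $G_e$ are nonnegative on $[c,\infty)$.

Let $I_j=[0,2^{j+2}c]$, and let $I_j'$ consist of its points at distance at least $c$ from $4c\mathbb Z$. Let $\ell_j$ be the least number of terms in a nonnegative factorization
$$
G_e(b-v)=\sum_i\alpha_i(v)\beta_i(b,e),\qquad v\in I_j,\ b\in I_j',\ e=\pm1.
$$
A strictly positive polynomial on a square has positive coefficients in the Bernstein basis of a sufficiently high degree. Hence $\ell_0<\infty$.

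For $j\ge1$, let $v',b'$ be the distances of $v,b$ from the midpoint $2^{j+1}c$. Then $v'\in I_{j-1}$, $b'\in I_{j-1}'$ and $b'\ge c$. Put $e'=e\operatorname{sign}(b-2^{j+1}c)$, and let $\chi$ indicate that $v$ and $b$ lie on opposite sides of the midpoint. Taylor's formula gives
$$
G_e(b-v)=G_{e'}(b'-v')+2\chi\sum_{i\text{ odd}}\frac{(v')^i}{i!}\,G_{e'}^{(i)}(b').
$$
The function $\chi$ is a sum of two products of indicators, so $\ell_j\le\ell_{j-1}+\deg F$.

Finally, take two translates of $I_j$, offset by $2c$, that both contain $[-h,h]$. This is possible with $j=O(\log(2+h))$. Each $b\in[-h,h]$ lies in at least one of the corresponding translates of $I_j'$. Assign it to one of them and take $e=-1$. ∎

**Theorem 5.3.** *Assume A1–A3. Let $q\ge2$ be even and $\gamma>\Gamma_q(\zeta)$. There exist $C,\sigma_0>0$ such that*
$$
N_2(\gamma,n,\sigma)\le C\log\Big(2+\frac1{n\sigma}\Big)\qquad\forall n\ge q,\ \sigma\le\sigma_0.
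$$

*Proof.* Add a small positive constant to the polynomial $w$ of Lemma 2.1, so that $F_1,F_2>0$ and $\langle w,\zeta\rangle<\gamma$.

**A linear program for a polynomial output.** Let $S$ be a polynomial with $|S|\le h$ on $I$. Lemma 5.2 gives nonnegative factorizations
$$
F_l\big((v-b)/\sigma\big)=\sum_i\alpha_{li}(v)\beta_{li}(b),\qquad |v|,|b|\le h,\quad l=1,2,
$$
with $O(\log(2+h/\sigma))$ terms. Let $\Psi_S(\psi)$ be the supremum of $Lv$ over linear functionals $L,\hat L$ on $\mathbb R[v]_{\le q}$ and numbers $t_{li}\ge0$, subject to
$$
L1=1,\qquad(\epsilon L+\hat L)v^j=\langle S^j,\psi\rangle\quad(0\le j\le q),
$$
$$
\hat L\,F_1\Big(\frac{v-b}\sigma\Big)=\sum_it_{1i}\beta_{1i}(b),\qquad L\,F_2\Big(\frac{v-b}\sigma\Big)=\sum_it_{2i}\beta_{2i}(b)\qquad\forall|b|\le h.
$$
These linear equations have finitely many unknowns, so finitely many of them suffice. The only inequalities are $t_{li}\ge0$.

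Split the pushforward law as $S_\#\psi=\epsilon\nu+\hat\nu$ with $\nu$ optimal in (1). This gives a feasible point with $t_{1i}=\langle\alpha_{1i},\hat\nu\rangle$ and $t_{2i}=\langle\alpha_{2i},\nu\rangle$. Together with (4), we obtain
$$
\mathrm{ES}(S_\#\psi)\le\Psi_S(\psi)\le b+\sigma\big\langle w((S-b)/\sigma),\psi\big\rangle\qquad\forall|b|\le h.\tag{8}
$$
Taking $S(s)=s$ and $b=a$ proves (7) for small $\sigma$, with degree $q$ and $O(\log(2+1/\sigma))$ inequalities. This settles the range $q\le n<2q$.

**Trading degree for blocks.** Let $n\ge2q$. Fix a small $\eta\in(0,1)$, take $\sigma\le\eta$, and put
$$
m=\min\{\lfloor n/q\rfloor-1,\ \lfloor\eta/\sigma\rfloor\}\ge1.
$$
With $T_j$ the Chebyshev polynomials, let $\mathcal S$ consist of all $cT_j/j$ with $j\in\{m,m+1\}$ and $c\in\eta\mathbb Z\cap[-2,2]$. Each is bounded by $h=2/m$ on $I$. Define
$$
\Phi(\psi)=\min_{S\in\mathcal S}\ \big\{\Psi_S(\psi)+\mathrm{VC}\big((\mathrm{id}-S)_\#\psi\big)\big\}.
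$$
This is valid by (8) and subadditivity of ES. Its degree is at most $q(m+1)\le n$. The minimum is represented by imposing the constraints for all $S$ together. Since $1/(m\sigma)\le C_\eta(1+1/(n\sigma))$, it uses at most $C_\eta\log(2+1/(n\sigma))$ blocks of size at most two.

**Accuracy.** Let $a=\cos\theta\in J$ with $\theta\in(0,\pi)$. We have $T_j'(a)/j=\sin(j\theta)/\sin\theta$ and
$$
\sqrt3/2\le\sin\theta\le|\sin m\theta|+|\sin(m+1)\theta|.
$$
So $1/2\le|T_j'(a)/j|\le2$ for some $j\in\{m,m+1\}$. Hence some $S\in\mathcal S$ has $|S'(a)-1|\le2\eta$. Moreover,
$$
|S(s)-S(a)-S'(a)(s-a)|\le Cm(s-a)^2\qquad\forall s\in I.
$$
On $[-3/4,3/4]$ this follows from $|T_j''|\le Cj^2$. Elsewhere the left side is bounded and $|s-a|\ge1/4$.

Write $s=a+\sigma z$. Because $m\sigma\le\eta$,
$$
S(s)=S(a)+\sigma(z+e(z)),\qquad|e(z)|\le C\eta(|z|+z^2).
$$
By (8) with $b=S(a)$, and by A3,
$$
\Psi_S(\psi_{a,\sigma})\le S(a)+\sigma\big(\langle w,\zeta_{a,\sigma}\rangle+C\eta\big),\qquad \mathrm{VC}\big((\mathrm{id}-S)_\#\psi_{a,\sigma}\big)\le a-S(a)+C\eta\sigma.
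$$
Here $C$ is independent of $\eta,n,a$ and of small $\sigma$. Adding these bounds gives (7), once $\eta$ and then $\sigma_0$ are small enough. ∎

### 5.3 Computational Complexity

We can now solve Problem 3.2 up to constant factors, except at two critical levels.

**Theorem 5.4.** *Assume A1–A3, let $\zeta$ be determined by its moments, and fix $k\ge2$ and $\gamma$. For all sufficiently small $\sigma$, the following hold.*

1. *If $\gamma>\Gamma_{2k-2}(\zeta)$, then $N_k(\gamma,n,\sigma)\le2$ for all $n\ge2k-2$.*
2. *If $\mathrm{ES}(\zeta)<\gamma<\Gamma_{2k-2}(\zeta)$, then*
$$
C^{-1}\log\Big(2+\frac1{n\sigma}\Big)\le1+N_k(\gamma,n,\sigma)\le C\log\Big(2+\frac1{n\sigma}\Big)\qquad\forall n\ge n_0,
$$
*where $C$ and $n_0$ do not depend on $\sigma$.*
3. *If $\gamma<\mathrm{ES}(\zeta)$, then no valid tail bound satisfies (7).*

*Proof.* Part 1 follows from Theorem 5.1.

Laws whose moments converge to those of $\zeta$ converge weakly to $\zeta$ by determinacy. Their second moments are bounded, so they converge in the Wasserstein-1 distance. Consequently $\Gamma_q(\zeta)\to\mathrm{ES}(\zeta)$ as $q\to\infty$, and $\mathrm{ES}(\zeta_{0,\sigma})\to\mathrm{ES}(\zeta)$ as $\sigma\to0$.

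For part 2, choose $n_0=q$ with $\Gamma_q(\zeta)<\gamma$. Theorem 5.3 gives the upper bound. If (7) holds, the exceptional set in Theorem 4.3 with $\sigma_1=\sigma$ contains $J$. Thus $1\le CB^Nn\sigma$, which gives the lower bound.

For part 3, Lemma 4.2 gives $\Phi(\psi_{0,\sigma})\ge\sigma\,\mathrm{ES}(\zeta_{0,\sigma})>\gamma\sigma$. ∎

**Remark 1.** Passing the barrier with a bounded number of small blocks requires on the order of $1/\sigma$ moments. That many also suffice, for any level above the ES.

**Remark 2.** The exceptional set in Theorem 4.3 cannot be removed. If $a$ is known, imposing only $\hat LF_1\ge0$ and $LF_2\ge0$ in the variable $z=(s-a)/\sigma$ gives a valid bound with two inequalities that is accurate at $a$. Our results therefore do not exclude procedures that solve, recenter and solve again.

## 6 Chance-Peak Programs

This section transfers the lower bound to stochastic dynamics. Consider
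$$
dx=f(t,x)\,dt+\sigma g(t,x)\,dW,\qquad x(0)=x_0,
$$
with generator $\mathcal L$. The process is stopped at the time $\tau_X$ when it reaches the boundary of a compact set $X$. Let $x^0$ be the noiseless trajectory, and fix $t^*\in(0,T]$, for instance the time at which $p(x^0(t))$ peaks.

- **A4** The functions $f,g,p$ are polynomial, and $x^0(t)$ is interior to $X$ for $t\le t^*$. The output is normalized so that $p(x^0(t^*))=0$ and $|p|\le1/2$ on $X$.
- **A5** Let $dZ=\nabla_xf(t,x^0)Z\,dt+g(t,x^0)\,dW$ with $Z(0)=0$. The Gaussian variable $\nabla p(x^0(t^*))\cdot Z(t^*)$ has standard deviation $\varsigma>0$.

For the output $p+a$ with unknown level $a\in J$, the chance-peak program with tail bound $\Phi$ is
$$
p_\Phi^*(a,\sigma)=\sup\big\{\Phi((p+a)_\#\mu_\tau):\ \mu_\tau=\delta_{(0,x_0)}+\mathcal L^\dagger\mu,\ \ \mu,\mu_\tau\in\mathcal M_+([0,T]\times X)\big\}.\tag{9}
$$
The choices VC and VP give the measure SOCPs of [1]. Let $\mathcal N$ denote the standard normal law.

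**Theorem 6.1.** *Assume A4–A5, $k\ge2$ and $\gamma<\Gamma_{2k-2}(\mathcal N)$. There exist $C,\sigma_0>0$ such that, for every valid tail bound of degree $n$ with $N$ blocks of size at most $k$ and every $0<\sigma_1\le\sigma_0$,*
$$
p_\Phi^*(a,\sigma)>a+\gamma\varsigma\sigma\qquad\forall\sigma\in(0,\sigma_1]
$$
*holds for all $a\in J$ outside a set of measure at most $CB^Nn\sigma_1$. The same is true for U-valid bounds when $k=2$, $\epsilon\le1/6$ and $\gamma<r_{VP}$.*

*Proof.* Modify $f,g,p$ outside $X$ so that they are smooth and compactly supported in $x$. The Burkholder–Davis–Gundy and Grönwall inequalities give, in every $L^j$ with $j<\infty$,
$$
\sup_{t\le t^*}|x-x^0|=O(\sigma),\qquad\sup_{t\le t^*}|x-x^0-\sigma Z|=O(\sigma^2).
$$
By A4 and Markov's inequality, $\mathbb P(\tau_X\le t^*)=O(\sigma^j)$ for every $j$. Hence all moments of $p(x(t^*\wedge\tau_X))/\sigma$ converge to those of the centered Gaussian $\zeta$ with variance $\varsigma^2$.

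With probability $e^{-1/\sigma}$, replace $t^*$ by a uniform time in $[0,t^*]$, independently of the process. The resulting stopping measure is feasible in (9) by Dynkin's formula and convexity. Let $\psi_{a,\sigma}$ be its image under $p+a$. The moment limits are unchanged, so A1 and A3 hold.

For small $\sigma$, A5 implies that the continuous path $t\mapsto p(x(t\wedge\tau_X))$ is nonconstant on $[0,t^*]$ with positive probability. Its value at a uniform time therefore has infinite support, which is A2. Now apply Theorem 4.3, using $\Gamma_q(\zeta)=\varsigma\Gamma_q(\mathcal N)$ and $\mathrm{VP}(\zeta)=\varsigma r_{VP}$. ∎

**Remark 3.** Only the blocks of the tail bound are counted. Program (9) treats the dynamics exactly, and moment relaxations enlarge its feasible set. The theorem therefore holds at every relaxation order.

**Remark 4.** We do not claim that the SOCPs of [1] attain this lower bound for every system. Program (9) admits mixtures of terminal times, which add variance even when $\sigma=0$. For the same reason, (9) can exceed the supremum over deterministic terminal times. We do not use the no-relaxation-gap statements of [1].

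## 7 Examples

### 7.1 Brownian Motion

Take $dx=\sigma\,dW$, $x_0=0$, $X=J$, $p(x)=x$ and $t^*=T=1$, so that $\varsigma=1$. Testing the constraint in (9) with $x$ and $x^2-\sigma^2t$ shows that $x$ has mean zero and variance at most $\sigma^2$ under every feasible $\mu_\tau$. The SOCPs of [1] thus have values at most $a+r_C\sigma$ and $a+r_{VP}\sigma$.

By Theorem 6.1, for almost every $a$, no fixed valid SOCP tail bound improves the coefficient $r_C$ as $\sigma\to0$. When $\epsilon\le1/6$, no fixed U-valid one improves $r_{VP}$. Table 1 compares these coefficients with those of the true peak VaR and ES, which are the Gaussian values.

*Table 1: Limiting coefficients of $\sigma$ for Brownian motion.*

| $\epsilon$ | Peak VaR | Peak ES | Best fixed U-valid SOCP | Best fixed valid SOCP |
|---|---|---|---|---|
| 0.1 | 1.28 | 1.75 | 1.86 | 3.00 |
| 0.05 | 1.64 | 2.06 | 2.81 | 4.36 |
| 0.01 | 2.33 | 2.67 | 6.59 | 9.95 |
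| 0.001 | 3.09 | 3.37 | 21.06 | 31.61 |

### 7.2 Gaussian Shape with Larger Blocks

The middle range of Theorem 5.4 is nonempty for $\zeta=\mathcal N$ and every $k\ge2$. Indeed, if $\Gamma_q(\mathcal N)\le\mathrm{ES}(\mathcal N)$, then (1) and (3) would force the polynomial $w$ to equal $u+(z-u)_+/\epsilon$ everywhere. At small risk levels the range is wide.

**Lemma 7.1.** *If $\Delta\ge1$ and $\epsilon\le16^{-\Delta}$, then $\Gamma_{2\Delta}(\mathcal N)\ge\frac12\sqrt\Delta\,\epsilon^{-1/(2\Delta)}$.*

*Proof.* Let $z$ be the right side, so $z\ge2\sqrt\Delta$. For $j\le\Delta$, the monic Hermite polynomial $\mathrm{He}_j$ has symmetric zeros in $(-2\sqrt\Delta,2\sqrt\Delta)$. Thus $0<\mathrm{He}_j(z)\le z^j$.

Quadrature with one prescribed node [18, Ch. 1] gives a law with $\Delta+1$ atoms and the Gaussian moments up to degree $2\Delta$, whose mass at $z$ is
$$
\Big(\sum_{j=0}^\Delta\frac{\mathrm{He}_j(z)^2}{j!}\Big)^{-1}\ge\frac{3\,\Delta!}{4z^{2\Delta}}\ge\frac34\Big(\frac4e\Big)^{\Delta}\epsilon\ge\epsilon.
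$$
The ES of this law is at least $z$. ∎

The Gaussian VaR is at most $\sqrt{2\log(1/\epsilon)}$. Put $t=(k-1)/\log(1/\epsilon)$. For $t\le1/\log16$, the ratio of the barrier to this VaR is at least $\sqrt{t/8}\,e^{1/(2t)}$, which diverges as $t\to0$. A fixed valid tail bound therefore needs block size $k=\Omega(\log(1/\epsilon))$ to come within a constant factor of the Gaussian coefficient as $\sigma\to0$, on any set of locations of positive measure.

## 8 Conclusion

Among semidefinite tail bounds on the moments of $p$, block size determines how many moments can be exploited at small noise and unknown location. The Cantelli, VP and ES bounds of [1] are optimal in this sense. For determinate shapes, improving on the $(2k-2)$-moment bound with blocks of size $k$ costs on the order of $\log(2+1/(n\sigma))$ blocks.

We made no attempt to optimize the base $B$, which is too large to give useful counts at moderate noise. The best constants remain open, as do tail bounds that read mixed moments of the state or use exponential cones.

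## Appendix A: Local Behavior of Algebraic Functions

Call $f$ *$\rho$-flat at $a$* if $f(a)\ne0$ and $f$ extends holomorphically to the disc $\mathbb D(a,\rho)$ with $1/2\le|f/f(a)|\le2$ there.

**Lemma A.1.** *A nonzero real polynomial $Q$ of degree at most $M$ is $\rho$-flat at all real points outside a set of measure at most $CM\rho$, where $C$ is absolute.*

*Proof.* Let $z_j$ be the roots. First discard all $a$ within $2\rho$ of some $\operatorname{Re}z_j$, a set of measure at most $4M\rho$. For the remaining $a$ and $|z-a|<\rho$, the inequality $|\log(1+t)-t|\le|t|^2$ for $|t|\le1/2$ gives
$$
\Big|\log\Big|\frac{Q(z)}{Q(a)}\Big|\Big|\le\rho\Big|\frac{Q'(a)}{Q(a)}\Big|+\rho^2\sum_j|a-z_j|^{-2}.
$$
The last term has integral at most $M\rho$ over the remaining $a$. So it exceeds $1/4$ on a set of measure at most $4M\rho$.

Up to a constant, $Q'(a)/Q(a)=\sum_j\operatorname{Re}(a-z_j)^{-1}$ is the Hilbert transform of a sum of at most $M$ Dirac masses and Poisson kernels. The weak-type inequality for the Hilbert transform [19] gives $|\{|Q'/Q|>t\}|\le CM/t$. Take $t=1/(4\rho)$ and note that $1/2<\log2$. ∎

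**Lemma A.2.** *Let $f\not\equiv0$ be real analytic on $I$. Suppose $P(s,f(s))=0$ for a nonzero $P\in\mathbb R[s,y]$ with $\deg_yP\le D$ and $\deg_sP\le nD$. Then $f$ is $r$-flat at all points of $I$ outside a set of measure at most $CnD^5r$, where $C$ is absolute.*

*Proof.* By analyticity we may take $P=\sum_iP_i(s)y^i$ irreducible. Then $P_0$ and the resultant $\operatorname{Res}_y(P,\partial_yP)$ are nonzero polynomials. The resultant has degree at most $2nD^2$. Apply Lemma A.1 to it and to all nonzero $P_i$, discarding a set of measure at most $CnD^2\rho$.

At a remaining point $a$, the roots of $P(z,\cdot)$ are finite, simple and nonzero throughout $\mathbb D(a,\rho)$. Thus $f$ extends holomorphically to this disc without zeros.

At each $z$ in the disc, the largest term of $\sum_iP_i(z)f(z)^i=0$ is at most $D$ times another term in modulus. By flatness, some $i\ne j$ with $P_i,P_j\not\equiv0$ satisfy
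$$
\big|(i-j)\log|f(z)|+\log|P_i(a)/P_j(a)|\big|\le\log(4D).
$$
So the connected range of $\log|f|$ is covered by at most $D^2$ intervals of length $2\log(4D)$. This harmonic function therefore oscillates by at most $4D^3$, and its gradient on $\mathbb D(a,\rho/2)$ is at most $CD^3/\rho$. Take $\rho=C'D^3r$ with $C'$ a large absolute constant. ∎

The next lemma is a version of Perron's theorem on algebraic dependence.

**Lemma A.3.** *Let $F_0,\dots,F_\ell$ be real polynomials of degree at most $k$ in $\ell$ variables, and put $F=(F_1,\dots,F_\ell)$. Let $Y:I\to\mathbb R^\ell$ be real analytic. Suppose that $G=F\circ Y$ is polynomial of degree at most $n$, and that $F$ has invertible Jacobian at $Y(0)$. Then $f=F_0\circ Y$ satisfies a relation as in Lemma A.2 with $D=(2k)^\ell$.*

*Proof.* Since $D\ge(\ell+1)k^\ell$,
$$
\binom{D+\ell+1}{\ell+1}>k^\ell\binom{D+\ell}{\ell}\ge\binom{kD+\ell}{\ell}.
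$$
A dimension count gives $\Pi\ne0$ of degree at most $D$ with $\Pi(F_0,F)\equiv0$. Choose $e\in\mathbb R^\ell$ with $\Pi(\cdot,G(0)+e)\not\equiv0$, and expand
$$
\Pi(y,G(s)+te)=t^jP(s,y)+O(t^{j+1}),\qquad P\ne0.
$$
Then $\deg_yP\le D$ and $\deg_sP\le nD$.

Near $(s,t)=(0,0)$, the inverse function theorem gives a continuous $Y(s,t)$ with $F(Y(s,t))=G(s)+te$ and $Y(s,0)=Y(s)$. Substitute $y=F_0(Y(s,t))$, divide by $t^j$, and let $t\to0$. This yields $P(s,f(s))=0$ near $0$, and hence on $I$. ∎

**Lemma A.4.** *Let $v_1,\dots,v_j$, with $j\le k$, be holomorphic on $\mathbb D(a,r)$. Suppose that each Wronskian $W_i=W(v_1,\dots,v_i)$ is $r$-flat at $a$. Let $v$ lie in their span, and let $R\ge1$ and $0<\sigma R<r$. The Taylor coefficients $b=(b_0,\dots,b_{k-1})$ of $z\mapsto v(a+\sigma z)$ satisfy*
$$
\Big|v(a+\sigma z)-\sum_{i<k}b_iz^i\Big|\le C_kR^k\,\frac\sigma r\,\|b\|_2\qquad\forall|z|\le R.
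$$

*Proof.* Rescale so that $a=0$, $r=1$ and $W_i(0)=1$. Put $W_0=1$. We use the Frobenius–Pólya factorization. Set $y_i=W(v_1,\dots,v_{i-1},v)/W_i$. Jacobi's identity for Wronskians gives
$$
v=W_1y_1,\qquad y_i'=h_iy_{i+1}\ \ (i<j),\qquad y_j'=0,\qquad h_i=\frac{W_{i-1}W_{i+1}}{W_i^2}.
$$
Flatness gives $1/16\le|h_i|\le16$ on the unit disc. Repeated integration yields $\sup|v|\le C_k\max_i|y_i(0)|$. The recursion $y_{i+1}=y_i'/h_i$, with Cauchy's estimates for $1/W_1$ and $1/h_i$, yields $\max_i|y_i(0)|\le C_k\max_{i<k}|v^{(i)}(0)|$. Hence
$$
\sup_{\mathbb D(0,1)}|v|\le C_k\max_{i<k}|v^{(i)}(0)|\le C_k\sigma^{1-k}\|b\|_2.
$$
The Taylor remainder obeys the same bound and vanishes to order $k$ at the origin. By the Schwarz lemma, its modulus at $\sigma z$ is at most $C_k|\sigma z|^k\sigma^{1-k}\|b\|_2$. ∎

## Appendix B: Proof of Theorem 4.1

We select a lift of the curve with controlled algebraic degree, and show that its integral against $\xi$ is positive semidefinite. Write $M=\operatorname{diag}(M_1,\dots,M_N)$ and $\widetilde K=\{\omega:M(\omega)\succeq0\}$.

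**Strict feasibility.** Replace $V$ by the span of $\widetilde K$, and choose $\omega_0$ interior to $\widetilde K$. For every $\omega\in V$, we have $M_i(\omega_0)\pm tM_i(\omega)\succeq0$ for small $t$. Hence $\ker M_i(\omega_0)\subseteq\ker M_i(\omega)$. Restrict each block to the orthogonal complement of this common kernel. This leaves $K$ unchanged and makes $M\succ0$ on the interior of $\widetilde K$. If no block remains, $K$ is a subspace and the theorem is immediate.

Fix $\theta>0$ and put $\varphi_\theta=\varphi+\theta\pi\omega_0$. By [20, Theorems 6.1 and 6.6], $\varphi_\theta(I)$ lies in the relative interior of $K$, which equals $\pi(\operatorname{int}\widetilde K)$.

Let $\pi^+$ be a linear right inverse of $\pi$ on $\pi(V)$, and put
$$
G(s)=M\pi^+\varphi_\theta(s),\qquad\mathcal U=M(\ker\pi).
$$
Then $G$ has degree at most $n$, and $G(s)+\mathcal U$ contains a positive definite matrix for each $s\in I$. A point $\kappa\in\pi(V)$ belongs to $K$ exactly when $M\pi^+\kappa+\mathcal U$ contains a positive semidefinite matrix.

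**An algebraic selection.** Let $A(s)$ minimize $\operatorname{tr}A-\log\det A$ over the positive definite matrices in $G(s)+\mathcal U$. The objective is strictly convex with compact sublevel sets, so $A(s)$ exists and is unique.

Let $Y_1(s)$ be its lower triangular Cholesky factor, and let $Y_2=Y_1^{-1}$. Each ranges over a space of dimension $d\le Nk(k+1)/2$, which is also the dimension of the block-diagonal symmetric matrices. Using orthogonal projections in the latter space, the optimality conditions read
$$
Y_2Y_1=\mathrm{Id},\qquad \operatorname{pr}_{\mathcal U^\perp}(Y_1Y_1^T)=\operatorname{pr}_{\mathcal U^\perp}G(s),\qquad\operatorname{pr}_{\mathcal U}(Y_2^TY_2)=\operatorname{pr}_{\mathcal U}\mathrm{Id}.\tag{10}
$$
These are $2d$ quadratic equations in $2d$ unknowns, and $s$ appears only on their right sides.

The Jacobian of (10) is invertible. Indeed, a kernel vector gives $\dot A=\dot Y_1Y_1^T+Y_1\dot Y_1^T\in\mathcal U$ with $A^{-1}\dot AA^{-1}\perp\mathcal U$. Pairing these two matrices shows that $\dot A=0$. Then $Y_2\dot Y_1$ is both triangular and skew-symmetric, so $\dot Y_1=\dot Y_2=0$. By the implicit function theorem and uniqueness of the minimizer, $Y_1$ and $Y_2$ are real analytic on $I$.

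Adjoin the first $k-1$ derivatives of (10), treating the derivatives of $Y_1,Y_2$ as new unknowns. The enlarged system is quadratic and square, with $\ell=2dk\le2Nk^3$ unknowns. Its Jacobian is block triangular with invertible diagonal blocks. Its right sides have degree at most $n$.

A Wronskian of at most $k$ entries of $Y_1$ is a polynomial of degree at most $k$ in these unknowns. By Lemma A.3, every such Wronskian and every entry satisfies a relation as in Lemma A.2, with $D\le(2k)^{2Nk^3}$.

**The exceptional set.** Each column of $Y_1$ has at most $k$ entries that are not identically zero. Choose a basis of their span from among them. The successive Wronskians of this basis are not identically zero, because its members are analytic and linearly independent.

Over all columns, the basis members and their Wronskians number at most $2Nk^2$. By Lemma A.2, all of them are $r$-flat outside a set $E_\theta$ with
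$$
|E_\theta|\le2Nk^2\cdot CnD^5r\le CB^Nnr.
$$

**Positivity.** Let $a\in J\setminus E_\theta$ and $\sigma R<r$. For a constant real vector $c$,
$$
c^TA(s)c=\sum_jv_j(s)^2,
$$
where each $v_j$ lies in the span of the entries of one column of $Y_1$. Let $b$ be the Taylor coefficients of $v_j(a+\sigma z)$ up to degree $k-1$. Lemma A.4 and $\|\xi\|\le2$ give
$$
\int v_j(a+\sigma z)^2\,d\xi\ \ge\ b^TH_{k-1}(\xi)\,b-C_kR^{2k}\frac\sigma r\|b\|_2^2\ \ge\ \Big(\lambda-C_kR^{2k}\frac\sigma r\Big)\|b\|_2^2.
$$
Choose $r=\sigma_1\max\{2R,\ C_kR^{2k}/\lambda\}$. Then $\int A(a+\sigma z)\,d\xi\succeq0$ for every $\sigma\le\sigma_1$ and every admissible $\xi$. By linearity, this matrix lies in
$$
M\pi^+\!\int\varphi_\theta(a+\sigma z)\,d\xi+\mathcal U.
$$
Therefore $\int\varphi_\theta(a+\sigma z)\,d\xi\in K$.

**Removing the perturbation.** The bound $|E_\theta|\le C(k,R,\lambda)B^Nn\sigma_1$ does not depend on $\theta$. By Fatou's lemma it also holds for $E=\liminf_{j}E_{1/j}$. Every $a\in J\setminus E$ lies outside $E_{1/j}$ for infinitely many $j$. Passing to the limit along these $j$ gives $\int\varphi(a+\sigma z)\,d\xi\in\operatorname{cl}K$. ∎
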